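# Differentially Private Synthetic Data via Untrusted APIs: When Black-Box Access Matches Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Evolution showed that differentially private (DP) synthetic data can be produced from the inference API of a foundation model, even when the provider is untrusted and the API queries must therefore be private too. It left open whether such methods can match DP fine-tuning, especially under large distribution shift. We answer this question for adapters that act on the model's output. The answer depends on the kind of model.

*For diffusion models, distrust costs almost no samples.* Take any ideal diffusion model and any class of $2^M$ denoiser adapters, one of which fits the private distribution. We learn that distribution, down to any chosen noise level, to total variation $\alpha$ under pure $\varepsilon$-DP from $O(\log^2M\cdot(M/\alpha^2+M/(\alpha\varepsilon)))$ samples. Up to the factor $\log^2M$, this is optimal even with access to the weights. The bound does not depend on the dimension, the number of denoising steps or the shift. The number of API calls is polynomial in $M$ and is also independent of the shift.

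*For autoregressive models, distrust is exponentially expensive.* Learning the sign of a single logit bias on strings of length $T$ takes $O(1/\varepsilon)$ samples with a trusted API, and $2^{\Omega(T)}$ samples or calls with an untrusted one.

The general algorithm enumerates the adapters locally. For log-linear shifts we also give a polynomial-time algorithm.

## 1 Introduction

The established way to generate DP synthetic images is to fine-tune a pre-trained model on the private data (Ghalebikesabi et al., 2023). Lin et al. (2024) proposed using only the model's inference APIs. They treat the provider as untrusted, so everything sent to it must be DP. Their algorithm, Private Evolution (PE), beat fine-tuning on CIFAR10. On the medical dataset Camelyon17, which is far from the pre-training data, it worked but fell well short of fine-tuning.

That gap could be a weakness of one algorithm, or it could be inherent in the access model. Fine-tuning evaluates the model on private records, and an untrusted API rules this out. We therefore ask:

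> *Can an algorithm that may never show the model a private record do as well as one that holds the weights?*

We study fine-tuning by *output adapters*. These are functions that the data owner can evaluate and that modify the output of a frozen model. Examples are guidance classifiers, side networks added to a denoiser, and logit offsets. Our contributions are:

**(1) A near-optimal algorithm (§4, §5.1).** Private Guide Selection (PGS) works for any model that generates in steps. Given $2^M$ candidate reweightings of those steps, one of which is accurate, it matches the white-box sample complexity up to $O(\log^2M)$. It makes polynomially many calls in $M$, although it cannot afford to run even a tiny fraction of the candidates.

**(2) A positive answer for diffusion models (§5.2).** Any class of denoiser adapters can be converted into such reweightings without touching private data. The conversion uses the fact that a denoiser is a gradient.

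**(3) A negative answer for autoregressive models (§5.3).** No such conversion exists for logit offsets. The lower bound is exponential even with two candidates and a density ratio below 2.

**(4) A polynomial-time algorithm (§5.4)** for shifts that are log-linear in an embedding.

## 2 Background and Related Work

**Differential privacy.** An algorithm is $(\varepsilon,\delta)$-DP if replacing one record changes the probability of any output event from $p$ to at most $e^\varepsilon p+\delta$. We write $\varepsilon$-DP when $\delta=0$. Given scores $s(f)$ of sensitivity $1/n$, the exponential mechanism draws $f$ with probability proportional to $e^{-\varepsilon ns(f)/2}$ and is $\varepsilon$-DP (McSherry & Talwar, 2007).

**Theory of PE.** Lin et al. (2024) analyze Gaussian variations on repeated records. González et al. (2025) remove the repetition and obtain Wasserstein error $\tilde O(d(n\varepsilon)^{-1/d})$. McMillan et al. (2026) replace $d$ by an intrinsic dimension and treat clustered data, assuming that variations move toward the private points. These results need no adapter class, so their assumptions are incomparable to ours. For general data their sample sizes are exponential in a dimension, and none compares API access with white-box access.

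**Private selection and public data.** Bun et al. (2019) select among $2^M$ known distributions from $O(M/\alpha^2+M/(\alpha\varepsilon))$ samples. This is our white-box benchmark. It compares the candidates' densities at private records. Learning with shifted public data (Block et al., 2024) pays polynomially in the largest density ratio, which is unbounded here.

**Guidance.** Steering a diffusion model with a classifier or a learned density ratio is standard (Dhariwal & Nichol, 2021; Ouyang et al., 2024). So is bridging a large shift by intermediate distributions (Rhodes et al., 2020). Foster et al. (2025) show that step-level sampling can replace sequence-level coverage when learning from rewards. None of these works restricts what the model may be shown.

**Borrowed tools.** We use importance resampling, minimum-distance tests (Yatracos, 1985), sequential tests (Wald, 1945), a publicly shrinking candidate set (Roth & Roughgarden, 2010), and generalization from short transcripts (Dwork et al., 2015). §5.4 also uses branching populations (Aldous & Vazirani, 1994) and determinant doubling (Abbasi-Yadkori et al., 2011).

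## 3 DP Fine-Tuning via Untrusted APIs

### 3.1 Motivation

Suppose each candidate proposes a density ratio between the private distribution and the model. One might privately pick the candidate whose ratio is largest on the private records. This fails, because a wrong candidate need not be normalized and can be large everywhere. The two obvious repairs are too expensive.

*(1) Normalizing on samples from the model.* The number of samples needed is exponential in the KL divergence of the shift.

*(2) Running each candidate.* This takes at least $2^M$ calls.

### 3.2 Problem Formulation

**Models.** A *sequential model* $P$ generates a path $v=(v_1,\dots,v_T)$ in a standard Borel space through kernels $P(\cdot\mid v_{<t})$. The call $\mathsf{STEP\_API}(v_{<t})$ returns a fresh sample from that kernel. The private data consists of $n$ independent paths from an unknown law $Q$.

**Privacy.** An algorithm is *$(\varepsilon,\delta)$-provider-private* if, for every model, its queries and its output are jointly $(\varepsilon,\delta)$-DP. This is the requirement of Lin et al. (2024).

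**Guides.** A *guide* is a measurable function $g$ from nonempty prefixes to $[0,\lambda]$, where $\lambda\ge1$, that the data owner can evaluate without the API. It proposes the density ratio of one step. Define
$$h^g_t=\prod_{s\le t}g(v_{\le s}),\qquad \mathrm{err}(g,Q)=\sum_{t=1}^T\mathbb E_{v_{<t}\sim Q}\big\|g(v_{<t},\cdot)P(\cdot\mid v_{<t})-Q(\cdot\mid v_{<t})\big\|_1 .$$
The error is measured only along paths of $Q$. The overall ratio $h^g_T$ can be as large as $\lambda^T$.

**Goal.** We are given a class $\mathcal W$ of at most $2^M$ guides, for an integer $M\ge2$. One of them has small error, and the others are arbitrary. We want a sampler whose law is within total variation (TV) distance $\alpha$ of $Q$.

### 3.3 Scope of This Work

**Autoregressive models.** Here $v_t$ is a token and $\mathsf{STEP\_API}$ is one-token completion.

**Diffusion models.** Let $\mu$ be any distribution on the ball of radius $R$ in $\mathbb R^d$. Fix a final noise level $\sigma>0$, and put $T=\lceil R^2/\sigma^2\rceil$ and $u_t=t/(\sigma^2T)$. The path of an image $X$ is $v_t=u_tX+W_{u_t}$, where $W$ is a Brownian motion (El Alaoui & Montanari, 2022). The data owner can form these paths locally, and $\sigma^2v_T$ is $X$ plus $\mathcal N(0,\sigma^2I)$ noise.

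An *ideal* diffusion model for $\mu$ returns a sample of $X\sim\mu$ conditioned on a noisy image. One such call implements $\mathsf{STEP\_API}$. This is the variation API of Lin et al. (2024), with the noise added by the client. Appendix B explains when server-side noise is enough.

## 4 Private Guide Selection (PGS)

PGS maintains a public set $V$ of candidates. It runs a few of them at random and uses those runs to simulate every candidate *up to the time at which it departs from the majority*. This partial simulation is enough either to finish or to discard many candidates. The parameters are
$$J=\lceil\log_2M\rceil,\quad \eta=\frac{\alpha}{500(J+1)},\quad \zeta=\frac{\eta^3}{30},\quad L=\Big\lceil\Big(\frac{120T\lambda}{\eta^4}\Big)^2\Big\rceil,\quad \Gamma=\frac{16L}{\eta},$$
$$\gamma_j=50\eta(J+1-j),\qquad \varepsilon_j=\frac{2^j\varepsilon}{20M},\qquad p_0=\frac78,\qquad p_j=2^{-2^j}\ \ (j\ge1).$$

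---

**Algorithm 1: Private Guide Selection**

Start with $V=\mathcal W$. Each pass through lines 1–5 is a *phase*.

1. If $V=\emptyset$, return an arbitrary guide.
2. Estimate $d_g$ for all $g\in V$ from fresh probes, and set $U=\{g\in V:\hat d_g\le2\zeta\}$. If $|U|<|V|/2$, set $V\leftarrow U$ and start a new phase.
3. Compute $\hat D(f,g)$ and $\hat a(f,g)$ for all $f,g\in U$ from fresh probes. Set $X\leftarrow U$.
4. For $j=0,\dots,J$:
   - Set $C\leftarrow\emptyset$ and $X'\leftarrow X$. While some $f\in U$ has $|X'\cap\mathrm{Ball}(f,\gamma_j)|\ge p_j|U|$, add $f$ to $C$ and remove that ball from $X'$.
   - Draw $f\in C\cup\{\bot\}$ with probability proportional to $e^{-\varepsilon_jns(f)/2}$, where $s(\bot)=\gamma_j+25\eta$.
   - If $f=\bot$, set $X\leftarrow X'$.
   - If $f\ne\bot$ and $j=0$, **return** $f$.
   - If $f\ne\bot$ and $j\ge1$, set $V\leftarrow X\cap\mathrm{Ball}(f,\gamma_{j-1})$ and start a new phase.
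5. Return an arbitrary guide.

---

We now define the components. A first time that does not occur by step $T$ is $\infty$.

**Guided generation.** At each step, $\mathsf{GEN}(g)$ calls the API $L$ times on the current prefix. It keeps one child with probability proportional to $g$, or uniformly if all weights vanish. Let $Q_g$ be the law of the resulting path.

A *lineage* records all the batches and the chosen indices. Let $\mathbf Q_g$ be its law under $\mathsf{GEN}(g)$. Let $\mathbf P$ be its law when indices are chosen uniformly, with expectation $\mathbf E$. Let $\ell^g_t$ be the density of $\mathbf Q_g$ with respect to $\mathbf P$ on the first $t$ steps, which is $L^t$ times the product of the selection probabilities.

Each guide thus has two likelihoods. The likelihood $\ell^g$ is exact, but needs a lineage. The likelihood $h^g$ can be evaluated on private paths, but may be wrong.

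**Probes.** Put $\bar\ell_t=|V|^{-1}\sum_{g\in V}\ell^g_t$. For nonnegative functions $\phi_t$ of the first $t$ steps of a lineage, define
$$I(\phi_t)=\sum_{t=1}^T\mathbf E\min(\phi_t,\Gamma\bar\ell_{t-1}).$$
A *probe* draws $g\in V$ and $t\in[T]$ uniformly, runs $\mathsf{GEN}(g)$ for $t-1$ steps, and takes one more step with a uniform index. Then $T\min(\phi_t/\bar\ell_{t-1},\Gamma)\in[0,T\Gamma]$ is an unbiased estimate of $I(\phi_t)$. Lines 2 and 3 each average $O((T\Gamma/\zeta)^2(M+\log(1/\beta)))$ probes, where $\beta$ is the failure probability. The probes are shared among all quantities on that line. We write $\hat I$ for these averages.

**Defects (line 2).** Let $Z^g_t$ be the mean of $g$ over batch $t$. The time at which $g$ is seen to be unnormalized, and the observable probability of this event, are
$$\rho_g=\min\Big\{t:\sum_{s\le t}|Z^g_s-1|>\eta\Big\},\qquad d_g=I\big(\ell^g_{t-1}\mathbf 1\{\rho_g=t\}\big).$$

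**Distances (line 3).** For $f\in U$ let
$$G^f_t=\{g\in U: h^g_s\ge\eta h^f_s\text{ for all }s\le t\},\qquad \tau_f=\min\{t:|G^f_t|\le|U|/2\},\qquad \bar\tau_f=\tau_f\wedge T.$$
Let $D(f,g)=\mathbf E(\ell^f_{\bar\tau_f}-\ell^g_{\bar\tau_f})_+$. This is the TV distance between $\mathbf Q_f$ and $\mathbf Q_g$ observed until $\bar\tau_f$. Set
$$\hat D(f,g)=\hat I\big((\ell^f_t-\ell^g_t)_+\mathbf 1\{\bar\tau_f=t\}\big),\qquad \mathrm{Ball}(f,\gamma)=\{g\in U:\hat D(f,g)\le\gamma\}.$$

**Private scores (line 4).** Let $\tau_{f,g}$ be the minimum of $\bar\tau_f$ and the first $t$ with $h^g_t<\eta h^f_t$ or $h^f_t<\eta h^g_t$. Let $A_{f,g}$ be the event that $h^g<h^f$ at time $\tau_{f,g}$. It can be decided on a private path without the API. With $\hat Q_n$ the empirical law of the private paths, set
$$\hat a(f,g)=\hat I\big(\ell^f_t\mathbf 1\{\bar\tau_f=t\}\mathbf 1_{A_{f,g}}\big),\qquad s(f)=\max_{g\in U}\big[\hat a(f,g)-\hat Q_n(A_{f,g})\big].$$

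### 4.1 Privacy Analysis

- **Step 1: Each draw is private.** Private data enters only through $s$, which has sensitivity $1/n$. A draw at level $j$ is therefore $\varepsilon_j$-DP. Call $2^j$ its *size*.
- **Step 2: Large draws discard many candidates.** Suppose a phase ends with a selection at level $j\ge1$. The greedy loop at level $j-1$ ran to completion, so the new $V$ has fewer than $p_{j-1}|U|$ elements. The draws of the phase have total size $2^{j+1}-1\le16\log_2(1/p_{j-1})$.
- **Step 3: The total size is at most $20M$.** Initially $\log_2|V|\le M$, so the phases that leave a nonempty $V$ contribute at most $16M$. The remaining phase contributes less than $2^{J+1}<4M$. Likewise, there are at most $7M$ phases.
- **Step 4: Composition.** These bounds hold on every execution, whatever the API replies. The parameters $\varepsilon_j$ of the draws thus sum to at most $\varepsilon$. Multiplying the conditional probabilities of the draws shows that the whole transcript is $\varepsilon$-DP.

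Running $\mathsf{GEN}(f)$ on the output is post-processing, so further samples cost no privacy.

## 5 Guarantees

### 5.1 General Sequential Models

**Theorem 1.** *Let $\alpha,\beta\in(0,1/2)$ and $\varepsilon\in(0,1]$. PGS is $\varepsilon$-provider-private and makes $\mathrm{poly}(M,T,\lambda,1/\alpha,\log(1/\beta))$ calls. Suppose that there are a law $Q'$ and a guide $w^*\in\mathcal W$ with $\mathrm{TV}(Q,Q')\le\eta$ and $\mathrm{err}(w^*,Q')\le\eta^4/120$. For an absolute constant $C_0$, if*
$$n\ge C_0\left(\frac{(M+\log(1/\beta))\log^2M}{\alpha^2}+\frac{M\log M\,\log(M/\beta)}{\alpha\varepsilon}\right),\tag{1}$$
*then with probability at least $1-\beta$ the output $f$ satisfies $\mathrm{TV}(Q_f,Q)\le\alpha$.*

The proof is in Appendix A. Until time $\tau_f$, half the candidates give the path at least an $\eta$ fraction of the weight that $f$ gives it. Random candidates therefore cover the paths of $f$, and the probes determine $D(f,g)$ for every pair. The score $s(f)$ estimates $D(f,w^*)$, so the private data locates $w^*$ in this public geometry. Finally, if one small ball holds $7/8$ of the candidates, its center rarely departs from the majority, and the stopped distance is close to the true distance.

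**Optimality.** For small $\alpha$ and constant $\beta$, the bound (1) is optimal up to $O(\log^2M)$ even when $P$ is known. Take $T=1$ and $P$ uniform on $M$ pairs of symbols. Give the two symbols of each pair weights $1\pm12\alpha$, with signs taken from a binary code of size $2^{\Omega(M)}$ and relative distance $1/4$. The resulting laws have pairwise TV distance between $3\alpha$ and $12\alpha$, and pairwise KL divergence $O(\alpha^2)$. The ordinary and private Fano inequalities give $n=\Omega(M/\alpha^2+M/(\alpha\varepsilon))$ (Acharya et al., 2021).

### 5.2 Diffusion Models

Let $m^\mu_t(y)=\mathbb E_{X\sim\mu}[X\mid v_t=y]$ be the denoiser of $\mu$. A *denoiser adapter* is a sequence $b=(b_1,\dots,b_T)$ of continuous maps $\mathbb R^d\to\mathbb R^d$. The fine-tuned denoiser is $m^\mu_t+b_t$.

**Theorem 2.** *Let $\mathcal B$ be a class of at most $2^M$ denoiser adapters, and let $\nu$ be the law of the private images. Suppose that $\nu$ is within TV distance $\eta$ of a law $\nu'$ on the ball of radius $R$, and that some $b\in\mathcal B$ satisfies*
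$$\sup_{t,y}\|m^\mu_t(y)+b_t(y)-m^{\nu'}_t(y)\|\le\kappa:=\frac{c\,\eta^4}{T\,(R/\sigma^2+\sqrt d/\sigma)},$$
*where $c>0$ is an absolute constant. There is an $\varepsilon$-provider-private algorithm that uses $n$ samples as in (1) and, with probability at least $1-\beta$, outputs a sampler within TV distance $\alpha$ of $\nu*\mathcal N(0,\sigma^2I)$. The algorithm and each run of the sampler make $\mathrm{poly}(M,R/\sigma,1/\alpha,\log(1/\beta))$ calls to the ideal diffusion model for $\mu$.*

The proof is in Appendix B. The correct adapter is the gradient of the log density ratio, so integrating it recovers that ratio up to one constant per noise level. These constants can be measured by asking the API to denoise a blank image. The lower bound of §5.1 carries over by placing the symbols at points much farther apart than $\sigma$.

**Large distribution shift.** Theorem 2 assumes no overlap between $\mu$ and $\nu$. Their supports may be disjoint.

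No such guarantee holds for algorithms that, like PE, only feed the variation API its earlier outputs and return some of them. Take $\mu=(1-p)\delta_x+p\delta_{-x}$ and $\nu=\delta_{-x}$. Noising followed by denoising is reversible with respect to $\mu$, so it turns $x$ into $-x$ with probability at most $p/(1-p)$. These algorithms need $\Omega(1/p)$ calls, whereas our bounds do not depend on $p$.

### 5.3 Autoregressive Models

The analogue of a denoiser adapter is a logit offset. Use the alphabet $\{0,1,+,-\}$. For $\theta\in\{\pm1\}$, let $Q^\theta$ be obtained from $P$ by adding $\theta\ln19$ to the logit of the token $+$ at every position.

**Theorem 3.** *For every $m\ge2$ there is a family of autoregressive models with $T=2m$ and $dQ^\theta/dP<2$ such that the following hold.*

*(a) With a trusted API, an $\varepsilon$-DP algorithm finds $\theta$ with probability $0.99$ from $O(1/\varepsilon)$ samples of $Q^\theta$ and $O(T/\varepsilon)$ calls, for $\varepsilon\le1$.*

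*(b) Suppose that an $(\varepsilon,\delta)$-provider-private algorithm uses $n$ samples of $Q^\theta$ and at most $N$ calls. Suppose that, for every model in the family and both signs, it outputs one string whose law is within TV distance $1/4$ of $Q^\theta$. Then*
$$n\delta+2^{-m}n\big(n+2+e^\varepsilon(N+1)\big)\ge1/5 .$$
*This holds even if the API returns all next-token probabilities. In particular, $\max(n,N)=\Omega(2^{T/4})$ when $\varepsilon=O(1)$ and $\delta\le1/(10n)$.*

The proof is in Appendix C. Each string has one position at which the bias has an effect, and only the model knows where it is. The later tokens cancel the visible trace of the bias. Theorem 1 does not apply because the softmax normalizer depends on the prefix in a way that only the model can evaluate.

### 5.4 Polynomial Time for Log-Linear Shifts

Let $\Phi_t\in\mathbb R^p$ be an embedding of the prefix $v_{\le t}$ that the data owner can evaluate, with $\Phi_0=0$. Call a prefix *regular* if all its increments satisfy $\|\Phi_s-\Phi_{s-1}\|\le1$.

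**Theorem 4.** *Suppose that for some $\|\theta^*\|\le1$ and every $t$, the density of $Q$ with respect to $P$ on prefixes of length $t$ is $e^{\langle\theta^*,\Phi_t\rangle}$. Suppose that a path from $Q$ is regular with probability at least $1-\alpha/10$. There is an $\varepsilon$-provider-private algorithm that uses*
$$n=\Big(\frac{p^4}{\alpha^4}+\frac{p^{3.5}}{\alpha^2\varepsilon}\Big)\,\mathrm{polylog}(pT/\alpha)$$
*samples and, with probability at least $0.9$, outputs a sampler within TV distance $\alpha$ of $Q$. The algorithm, and on success the sampler, run in expected time $\mathrm{poly}(p,T,1/\alpha,1/\varepsilon)$. Here API calls, evaluations of $\Phi$ and arithmetic operations have unit cost.*

The density ratio can be exponential in $T$. The algorithm grows a population by variation and selection, and releases one noisy mean embedding per phase. The proof is in Appendix D.

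## 6 Limitations and Future Work

**Algorithms.** (1) The local computation in Theorems 1 and 2 is polynomial in the size of the class, and hence exponential in $M$. The white-box benchmark also enumerates the class. (2) Our polynomial bounds on API calls have high degree, and we report no experiments. (3) PGS uses step-level calls and no nearest-neighbor votes. Our theorems describe the access model and do not analyze PE itself.

**Assumptions.** (1) Adapters must be computable without the model, which excludes updates to internal weights. (2) Theorem 2 needs uniform accuracy, because it integrates the adapter. Adapters that output the density ratio itself need only the average accuracy of Theorem 1. We do not know whether small mean-squared error suffices for denoiser adapters. (3) Theorem 3 is a worst-case statement in TV distance. It does not rule out useful API-based text generation under weaker metrics.

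## A Proof of Theorem 1

Privacy and the number of phases were established in §4.1. A probe makes at most $TL$ calls, which gives the bound on calls. We now prove accuracy, writing $*$ for $w^*$.

Let $\mathcal F_t$ be generated by the first $t$ steps of a lineage. Each $\ell^g$ is a $\mathbf P$-martingale with $\ell^g_t\le L\ell^g_{t-1}$. We use two facts throughout.

First, for $t<\rho_g$ we have $\ell^g_t=h^g_t/\prod_{s\le t}Z^g_s$, and the product lies in $[1-\eta,e^\eta]$. Hence, for $a\ge0$,
$$t<\rho_f\wedge\rho_g\ \text{ and }\ h^f_t\le a\,h^g_t\quad\Longrightarrow\quad\ell^f_t\le e^{3\eta}a\,\ell^g_t\le2a\,\ell^g_t.\tag{2}$$

Second, the event $\{\rho_g=t\}$ is decided before the $t$-th index is chosen. Hence, for $E\in\mathcal F_{t-1}$,
$$\mathbf Q_f(E,\ \rho_g=t)=\mathbf E[\ell^f_{t-1};\,E,\ \rho_g=t].\tag{3}$$

**Claim 1.** *$\mathrm{TV}(Q_*,Q)\le2\eta$ and $d_*\le\mathbf Q_*(\rho_*\le T)\le\zeta$.*

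*Proof.* For a prefix $u$, let $\Delta(u)=\|w^*P(\cdot\mid u)-Q'(\cdot\mid u)\|_1+\lambda/\sqrt L$. The batch mean $Z$ satisfies $\mathbb E|Z-1|\le\Delta(u)$.

Put weight $w^*/L$ on each child of the batch. This random measure has mean $w^*P(\cdot\mid u)$, and its $L^1$ distance from the selection distribution is $|Z-1|$. So the law of the selected child is within $L^1$ distance $2\Delta(u)$, and TV distance $\Delta(u)$, of $Q'(\cdot\mid u)$.

By assumption and the choice of $L$, we have $\xi:=\sum_t\mathbb E_{Q'}\Delta(v_{<t})\le\eta^4/60$. Couple $\mathsf{GEN}(w^*)$ with $Q'$ step by step. The paths differ with probability at most $\xi$, which gives the first statement.

Under this coupling, the sum of $|Z_t^*-1|$ over the steps that begin with equal prefixes has mean at most $\xi$. Markov's inequality gives $\mathbf Q_*(\rho_*\le T)\le\xi+\xi/\eta\le\zeta$. The bound on $d_*$ follows from (3). ∎

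In Claims 2–4, assume that $|U|\ge|V|/2$ and that $d_g\le3\zeta$ for all $g\in U$. Fix $f\in U$ and drop it from $G_t,\tau,\bar\tau$. Define
$$B_t=\{g\in U:\rho_g\le t,\ g\in G_{\rho_g-1}\},\qquad\pi=\min\{t:\rho_f=t\text{ or }|B_t|\ge|U|/4\}.$$
The sets $G_t$ decrease, so
$$g\in G_{t-1}\text{ and }\rho_g\le t\quad\Longrightarrow\quad g\in B_{\rho_g}.\tag{4}$$

**Claim 2 (the probes cover $f$).** *$\mathbf Q_f(\pi\le\bar\tau)\le\eta^2$. Moreover, if $0\le\phi_t\le\ell^f_t\mathbf 1\{\bar\tau=t\}$, then $|I(\phi_t)-\sum_t\mathbf E\phi_t|\le\eta^2$.*

*Proof.* Let $\bar\pi=\bar\tau\wedge\pi$ and suppose $t\le\bar\pi$. This event is in $\mathcal F_{t-1}$. On it, $\rho_f\ge t$, and $G_{t-1}\setminus B_{t-1}$ has more than $|U|/4\ge|V|/8$ elements. Each such $g$ has $\rho_g\ge t$ by (4), so $\ell^f_{t-1}\le(2/\eta)\ell^g_{t-1}$ by (2). Averaging gives
$$\ell^f_{t-1}\le(16/\eta)\bar\ell_{t-1}\quad\text{and}\quad\ell^f_t\le\Gamma\bar\ell_{t-1}\qquad\text{for }t\le\bar\pi.\tag{5}$$

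By (3) and (5), $\mathbf Q_f(\rho_f\le\bar\pi)\le d_f\le3\zeta$. For every $g\in U$, by (2), (3) and (5),
$$\mathbf Q_f(g\in B_{\bar\pi})=\sum_t\mathbf E[\ell^f_{t-1};\ t\le\bar\pi,\ g\in G_{t-1},\ \rho_g=t]\le\frac2\eta d_g\le\frac{6\zeta}\eta .$$
Markov's inequality gives $\mathbf Q_f(|B_{\bar\pi}|\ge|U|/4)\le24\zeta/\eta$. Therefore $\mathbf Q_f(\pi\le\bar\tau)\le3\zeta+24\zeta/\eta\le\eta^2$.

Finally, by (5), the minimum in $I$ changes $\phi_t$ only on $\{\pi<\bar\tau=t\}$. The total loss is at most $\mathbf Q_f(\pi<\bar\tau)$. ∎

**Claim 3 (a heavy ball makes stopping rare).** *If $D(f,g)\le\gamma$ for at least $7/8$ of the guides $g\in U$, then every $g\in U$ satisfies $\mathrm{TV}(Q_f,Q_g)\le D(f,g)+8\gamma+24\eta$.*

*Proof.* Let $q=\mathbf Q_f(\tau\le T)$. Splitting $\mathbf E(\ell^f_T-\ell^g_T)_+$ according to this event gives $\mathrm{TV}(Q_f,Q_g)\le D(f,g)+q$. To bound $q$, put
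$$x_g=\mathbf E[(\ell^f_{\bar\tau}-\ell^g_{\bar\tau})_+;\ \tau\le T]\le\min(q,D(f,g)).$$
The average of $x_g$ over $U$ is at most $\gamma+q/8$.

Let $O_g\in\mathcal F_{\bar\tau}$ be the event that $\tau\le T$ and $\ell^g_s\le2\eta\ell^f_s$ for some $s\le\tau$. Stopping at the first such $s$ shows that $\mathbf Q_g(O_g)\le2\eta$. Hence $x_g\ge\mathbf Q_f(O_g)-2\eta$.

On $\{\tau\le T,\ \tau<\pi\}$, at least $|U|/4$ guides lie outside $G_\tau\cup B_\tau$. Take such a $g$, and let $s\le\tau$ be the step at which it leaves $G$. Then $\rho_f>s$, and $\rho_g>s$ by (4). Since $h^g_s<\eta h^f_s$, (2) shows that $O_g$ occurs.

By Claim 2, the average of $x_g$ is therefore at least $(q-\eta^2)/4-2\eta\ge q/4-3\eta$. Comparing the two bounds gives $q\le8\gamma+24\eta$. ∎

**Claim 4 (API-free tests measure distance).** *If $*\in U$, then*
$$D(f,*)-14\eta\le\max_{g\in U}\big[Q_f(A_{f,g})-Q_*(A_{f,g})\big]\le D(f,*).$$

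*Proof.* The upper bound holds because $A_{f,g}\in\mathcal F_{\bar\tau}$. For the lower bound take $A=A_{f,*}$, $\vartheta=\tau_{f,*}$ and $\rho=\rho_f\wedge\rho_*$.

On $\{t\le\vartheta\wedge\rho\}$, the values $\ell^f_{t-1}$ and $\ell^*_{t-1}$ are within a factor $2/\eta$ of each other, by (2). So (3) and Claims 1 and 2 give
$$(\mathbf Q_f+\mathbf Q_*)(\rho\le\vartheta)\le\frac3\eta\big[\mathbf Q_f(\rho_f\le\bar\tau)+\mathbf Q_*(\rho_*\le T)\big]\le6\eta .$$
Now write
$$1-\big[Q_f(A)-Q_*(A)\big]=\mathbf E\big[\ell^f_\vartheta\mathbf 1_{A^c}+\ell^*_\vartheta\mathbf 1_A\big].$$
The integrand is the value of $\ell$ for the guide with the smaller $h$. We split into three cases, using (2) in the last two.

- The event $\rho\le\vartheta$ contributes at most $6\eta$.
- If $\rho>\vartheta$ and $\vartheta<\bar\tau$, the integrand is at most $2\eta(\ell^f_\vartheta+\ell^*_\vartheta)$. This contributes at most $4\eta$.
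- If $\rho>\vartheta=\bar\tau$, the integrand is at most $e^{3\eta}\min(\ell^f_{\bar\tau},\ell^*_{\bar\tau})$. This contributes at most $e^{3\eta}(1-D(f,*))\le1-D(f,*)+4\eta$.

Adding the three bounds proves the claim. ∎

**The good event.** Each of the following holds with probability at least $1-\beta/3$.

*(i) Every probe average is within $\zeta$ of its mean.* The quantities estimated on each line are fixed before its probes are drawn. Apply Hoeffding's inequality and a union bound over at most $14M$ sets of at most $2\cdot4^M$ quantities.

*(ii) Every draw has score within $\eta$ of the minimum.* At level $j$ there are at most $1/p_j+1\le4^{2^j}$ options. By (1), the failure probability is at most $(4e^{-\varepsilon n\eta/(40M)})^{2^j}\le\beta/(60M)$. There are at most $20M$ draws.

*(iii) $|\hat Q_n(A_{f,g})-Q(A_{f,g})|\le\eta$ for every test used.* Fix the random seeds of the API and of the probes, which are independent of the data, and break greedy ties in a fixed order. The current $U$ is then determined by the outcomes of the earlier draws. An outcome at level $j$ takes at most $2^{j+1}$ bits, so by §4.1 every history takes at most $40M$ bits. At most $2^{42M+1}$ tests can therefore arise. Apply Hoeffding's inequality to all of them, using (1).

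**Conclusion.** Assume (i)–(iii), and suppose that $*\in V$ at the start of a phase. By Claim 1, $*\in U$. If the phase reaches line 3, the hypotheses of Claims 2–4 hold.

By Claim 2, $\hat D(f,g)$ and $\hat a(f,g)$ are within $\eta^2+\zeta\le\eta$ of $D(f,g)$ and $Q_f(A_{f,g})$. Combining this with (iii) and Claims 1 and 4 gives
$$|s(f)-\hat D(f,*)|\le20\eta\qquad\text{for all }f\in U .$$

If level $j$ draws $\bot$, then every $f\in C$ has $s(f)\ge\gamma_j+24\eta$. Hence $\hat D(f,*)>\gamma_j$, and $*$ stays in $X$. At level $J$ the set $X'$ ends up empty, because $\hat D(g,g)=0$ and $p_J|U|\le1$. So some level $j$ draws $f\ne\bot$. For this $f$,
$$\hat D(f,*)\le s(f)+20\eta\le\gamma_j+46\eta .$$

If $j\ge1$, this is at most $\gamma_{j-1}$, so the new $V$ contains $*$. By induction, the algorithm can stop only by selecting at level $0$. In that case $D(f,g)\le\gamma_0+\eta$ for at least $7/8$ of $U$, and $D(f,*)\le\gamma_0+47\eta$. Claims 3 and 1 give
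$$\mathrm{TV}(Q_f,Q)\le9\gamma_0+81\eta\le500(J+1)\eta=\alpha.\qquad∎$$

## B Proof of Theorem 2

Let $P$, $Q$ and $Q'$ be the path laws of $\mu$, $\nu$ and $\nu'$, with $v_0=0$. Then $\mathrm{TV}(Q,Q')\le\eta$. We build one guide per adapter without using private data, and then apply Theorem 1.

**The true ratio.** Put $s=1/(\sigma^2T)$, so that $sR^2\le1$. Let
$$\Lambda^\mu_t(y)=\int e^{\langle y,x\rangle-u_t\|x\|^2/2}\,\mu(dx),\qquad r_t=\Lambda^{\nu'}_t/\Lambda^\mu_t .$$
The posterior of $X$ given $v_{\le t}$ is proportional to the integrand at $y=v_t$. Hence $\nabla\log r_t=m^{\nu'}_t-m^\mu_t$.

The step of $P$ from $v_{t-1}=y$ is the mixture of $\mathcal N(y+sx,sI)$ over the posterior of $x$. Its density with respect to $\mathcal N(y,sI)$ is $\Lambda^\mu_t(v_t)/\Lambda^\mu_{t-1}(y)$. So the step of $Q'$ has density $w^\circ_t=r_t(v_t)/r_{t-1}(v_{t-1})$ with respect to the step of $P$.

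The map $(p,q)\mapsto q^k/p^{k-1}$ is jointly convex. For every $y$ and every $k\ge2$, it follows that
$$\mathbb E_P[(w^\circ_t)^k\mid v_{t-1}=y]\le\max_{\|x\|,\|x'\|\le R}e^{k(k-1)s\|x-x'\|^2/2}\le e^{2k(k-1)}.\tag{6}$$

**Integration.** For each $b\in\mathcal B$ define $\psi^b_0=0$ and
$$\psi^b_t(y)=\int_0^1\langle b_t(ay),y\rangle\,da,\qquad\tilde w^b_t=\exp\big(\psi^b_t(v_t)-\psi^b_{t-1}(v_{t-1})\big).$$
For the accurate adapter, $|\psi^b_t(y)-\log r_t(y)+\log r_t(0)|\le\kappa\|y\|$. Therefore
$$\tilde w^b_t=z_t\,w^\circ_t\,e^{E_t},\qquad z_t=\frac{r_{t-1}(0)}{r_t(0)},\qquad|E_t|\le\kappa(\|v_t\|+\|v_{t-1}\|).$$

Put $\xi=c\eta^4/T$. The variable $\|v_t\|$ has sub-Gaussian norm $O(R/\sigma^2+\sqrt d/\sigma)$ under $Q'$, and also after one step of $P$ or $Q'$ from $v_{t-1}=0$. In each of these cases, $\mathbb Ee^{|E_t|}=1+O(\xi)$ and $\mathbb Ee^{4|E_t|}=O(1)$.

**Calibration.** For each $t$, take $O(\xi^{-2}\log(T/\beta))$ independent steps of $P$ from $v_{t-1}=0$. For every $b$, let $\hat z^b_t$ be the median-of-means estimate of the mean of $\tilde w^b_t$ on these shared samples.

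For the accurate adapter, this mean is $z_t(1\pm O(\xi))$. The second moment is $O(z_t^2)$, by (6) with $k=4$ and the Cauchy–Schwarz inequality. So with probability at least $1-\beta/2$, we have $\hat z^b_t=z_t(1\pm O(\xi))$ for all $t$.

**The guides.** Let $\lambda=1/\xi$ and $g^b=\min(\lambda,\tilde w^b_t/\hat z^b_t)$. For the accurate adapter,
$$|g^b-w^\circ_t|\le w^\circ_t\,\big|e^{E_t}z_t/\hat z^b_t-1\big|+(w^\circ_t)^2/\lambda .$$
Integrate over one step of $P$ from a prefix drawn from $Q'$. The factor $w_t^\circ$ turns the first term into an expectation under $Q'$, which is $O(\xi)$. The second term is $O(\xi)$ by (6).

Thus $\mathrm{err}(g^b,Q')=O(T\xi)\le\eta^4/120$ for small enough $c$. Apply Theorem 1 with failure probability $\beta/2$, and let the sampler output $\sigma^2v_T$. ∎

**Server-side noise.** Suppose that $\mu$ lies on the sphere of radius $R$. Suppose also that the variation API accepts arbitrary inputs and adds noise $\varsigma G$ of a requested scale $\varsigma$ before denoising, where $G$ is standard Gaussian. On input $\varsigma^2y$, it samples the desired posterior reweighted by $H(x)=e^{\langle G,x\rangle/\varsigma-R^2/(2\varsigma^2)}$. The TV error is at most $\mathbb E|H-1|\le(e^{R^2/\varsigma^2}-1)^{1/2}$. So one call with large $\varsigma$ simulates our API to any desired accuracy.

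## C Proof of Theorem 3

**The models.** A model is specified by a table with an entry $(J,S)\in[m]\times\{+,-\}^m$ for each key $k\in\{0,1\}^m$. It emits a uniform key and looks up that key's entry. It then emits
$$S_1,\dots,S_{J-1},\ z,\ -z,\dots,-z,$$
where $z$ is a fair sign. On impossible prefixes it emits $0$.

The bias affects only $z$, and under $Q^\theta$ we have $z=\theta$ with probability $0.95$. Hence $dQ^\theta/dP\le1.9$. Let $E_\theta$ be the set of possible strings with $z=\theta$. The sets $E_+$ and $E_-$ are disjoint.

**Part (a).** Query each prefix of a private string ten times. With probability $1-2^{-10}$, this exposes the one position after the key at which a different token can occur. Each record votes for its token at that position, or abstains if the position was not found. A majority vote with Laplace noise finds $\theta$.

**Part (b).** Draw $\theta$ uniformly and draw the entries independently. In each entry, $S$ is uniform and independent of $J$. Set $\Pr[J=j]=2^{j-1-m}$ for $j\ge2$, and $\Pr[J=1]=2^{1-m}$.

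**Claim 5.** *For either $\theta$, a string generated with a fresh random entry is within TV distance $2^{1-m}$ of uniform on $\{0,1\}^m\times\{+,-\}^m$.*

*Proof.* Take a nonconstant $x\in\{+,-\}^m$ that ends in the sign $c$. Let $j$ be its last position with sign $-c$.

The case $J=m$ produces $x$ with probability $\frac12\,2^{-(m-1)}\Pr[z=c]$. The case $J=j$ produces it with probability at least $2^{j-1-m}\,2^{-(j-1)}\Pr[z=-c]$. These sum to at least $2^{-m}$, whatever the law of $z$. Only two strings are constant. ∎

Let $\mathrm{Bad}$ be the event that two private keys coincide, or that a query or the output begins with a private key.

Fix the table, $\theta$ and an index $i$. If record $i$ is replaced by an independent copy, the transcript is independent of the original key $k_i$. It then contains a string beginning with $k_i$ with probability at most $(N+1)2^{-m}$. Provider privacy and a union bound give
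$$\Pr[\mathrm{Bad}]\le n^22^{-m}+n\big(e^\varepsilon(N+1)2^{-m}+\delta\big).$$

Consider a second experiment, in which each private record is generated from a fresh entry that is independent of the API's table. When the keys are distinct, writing these entries into the table recovers the real experiment. Under this coupling, outside $\mathrm{Bad}$, the two runs have the same output $X$ and agree on whether $X\in E_\theta$.

In the second experiment, Claim 5 lets us replace the data by uniform strings at a cost of $2n2^{-m}$ in probability. Then $\theta$ is independent of the pair consisting of $X$ and the table, so $\Pr[X\in E_\theta]\le1/2$. In the real experiment, therefore,
$$\Pr[X\in E_\theta]\le\tfrac12+2n2^{-m}+\Pr[\mathrm{Bad}].$$
The accuracy assumption makes the left side at least $0.95-0.25=0.7$. Rearranging proves the theorem. ∎

## D Proof of Theorem 4

For a small constant $c$ and a large constant $C$, set
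$$a=c\alpha,\qquad K=\lceil Cp\log(pT/a)\rceil,\qquad r=2\sqrt K,\qquad\kappa=a^2/r^2,\qquad\xi=\kappa/(81r).$$
Write $\|x\|_A^2=x^\top Ax$. Phase $k\le K$ starts with a convex subset $\Theta$ of the unit ball, a point $\theta_0\in\Theta$ and a matrix $A\succeq I$. We maintain
$$\theta^*\in\Theta,\qquad\|\theta-\theta'\|_A^2\le4k\le r^2\quad\text{for all }\theta,\theta'\in\Theta .$$
Initially $\Theta$ is the unit ball, $\theta_0=0$ and $A=I$.

**Stopping.** A path *exits* at the first $t$ with $\|\Phi_t\|_{A^{-1}}>1/r$. Let $\tau$ be that time, or $T$ if there is none. Put $\Psi=\Phi_\tau$, and let $\chi$ indicate that $v_{\le\tau}$ is regular. Treating the last increment separately shows that, on regular prefixes with $t\le\tau$,
$$\|\Phi_t\|_{A^{-1}}\le2,\qquad|\langle\theta-\theta',\Phi_t\rangle|\le3\quad\text{for all }\theta,\theta'\in\Theta.\tag{7}$$

**The population.** Grow $N$ independent trees from the empty prefix. Each node that has not stopped calls the API three times. It keeps each regular child independently with probability $e^{\langle\theta_0,\Phi_t-\Phi_{t-1}\rangle}/3$. Call the stopped nodes *leaves*, and give each of them mass $1/N$. The resulting measure $\hat\omega$ has mean $\omega=\chi e^{\langle\theta_0,\Psi\rangle}P$ on stopped paths.

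The process $e^{\langle\theta^*,\Phi_t\rangle}$ is a $P$-martingale. By (7), a tree therefore has at most $e^3$ expected nodes at each depth, and a node has at most $e^6$ expected leaves below it. Counting pairs of leaves by their last common ancestor shows that the number of leaves of a tree has second moment $O(T)$.

**The private step.** Average $\chi A^{-1/2}\Psi$ over a fresh block of $n/K$ records, and add Laplace noise of scale $4\sqrt pK/(n\varepsilon)$ to each coordinate. Multiply the result by $A^{1/2}$ to obtain $y$. The averaged vectors always have norm at most 2, and each record is used once. So the algorithm is $\varepsilon$-provider-private.

**The fit.** Define
$$F(\theta)=\int e^{\langle\theta-\theta_0,\Psi\rangle}d\hat\omega-\langle\theta,y\rangle,\qquad\hat\Sigma=\int\Psi\Psi^\top d\hat\omega,\qquad\Sigma=\int\Psi\Psi^\top d\omega .$$
Both terms of $\nabla F(\theta^*)$ have mean $\mathbb E_Q[\chi\Psi]$. Up to logarithmic factors, the error of $y$ in the $A^{-1}$ norm is $O(\sqrt{K/n}+pK/(n\varepsilon))$. This is at most $\xi/2$ for the stated $n$.

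Take $N=\mathrm{poly}(p,T,1/\alpha)$ and apply Chebyshev's and Markov's inequalities to the trees. With probability at least $1-1/(10K)$, the trees have $O(KNT)$ nodes and
$$\|\nabla F(\theta^*)\|_{A^{-1}}\le\xi,\qquad\|A^{-1/2}(\hat\Sigma-\Sigma)A^{-1/2}\|_{\mathrm F}\le\xi/r,$$
$$|\hat\omega(\text{exit})-\omega(\text{exit})|\le a,\qquad\int d\hat\omega\le22 .$$
The algorithm aborts if the node bound is exceeded. Assume from now on that all these bounds hold.

Let $\hat\theta$ minimize $F$ over $\Theta$ to within $\xi r$. By (7), $\nabla^2F\succeq e^{-3}\hat\Sigma$ on $\Theta$. Hence
$$\xi r\ge F(\hat\theta)-F(\theta^*)\ge-\xi r+\tfrac12e^{-3}\|\hat\theta-\theta^*\|^2_{\hat\Sigma}.$$
It follows that $\|\hat\theta-\theta^*\|^2_{\hat\Sigma}\le\kappa$, and then that $\|\hat\theta-\theta^*\|^2_\Sigma\le\kappa+\xi r\le2\kappa$.

**Case 1: $\hat\omega(\text{exit})\ge a$.** Start a new phase with
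$$\Theta\leftarrow\Theta\cap\{\theta:\|\theta-\hat\theta\|^2_{\hat\Sigma}\le\kappa\},\qquad A\leftarrow A+\hat\Sigma/\kappa,\qquad\theta_0\leftarrow\hat\theta .$$
This keeps $\theta^*$ in $\Theta$ and increases the squared diameter by at most 4. Before the update, $\mathrm{tr}(A^{-1}\hat\Sigma)\ge a/r^2\ge\kappa$, so $\det A$ at least doubles.

Also $\mathrm{tr}\,\hat\Sigma\le22T^2$. If this case occurred $K$ times, we would have $2^K\le(1+22KT^2/\kappa)^p$, which is false for large $C$. So Case 2 occurs within $K$ phases.

**Case 2: $\hat\omega(\text{exit})<a$.** Let $\tilde Q$ be the measure $e^{\langle\hat\theta-\theta_0,\Psi\rangle}\omega$ restricted to the leaves that did not exit. These leaves are complete paths.

With $\theta^*$ in place of $\hat\theta$, this measure is $Q$ restricted to the regular paths that do not exit. The missing mass is at most $\alpha/10+2e^3a$. By (7) and the Cauchy–Schwarz inequality, changing $\theta^*$ to $\hat\theta$ moves the measure by $O(\sqrt\kappa)=O(a)$ in $L^1$. Hence $\|\tilde Q-Q\|_1\le\alpha/10+O(a)$.

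The sampler grows a fresh population. It gives each leaf that did not exit the weight $e^{\langle\hat\theta-\theta_0,\Psi\rangle}/N$ and picks one in proportion to its weight. If there is no such leaf, it outputs a fixed path.

Let $Z$ be the total weight. As in Claim 1, the law of the output is within $\mathbb E|Z-1|$ of $\tilde Q$ in $L^1$, and
$$\mathbb E|Z-1|\le\alpha/10+O(a)+O(\sqrt{T/N}).$$
The total error is at most $\alpha$ for small $c$. A union bound over the phases gives success probability at least $0.9$.

Finally, each fit minimizes a convex function over at most $K$ convex quadratic constraints. Each new $\Theta$ contains a copy of its predecessor shrunk about $\hat\theta$ by a polynomial factor. The ellipsoid method therefore solves every fit in polynomial time. ∎
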